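# Sharp Rates for Critic Identifiability with a Deterministic Exploration Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Reinforcement Learning (RL) from the logs of a deterministic policy sees one action per state, so policy gradients must be inferred from the regularity of the critic. Earlier work bounds the gradient error of a $W$-bandlimited critic by a multiple of $\eta$, the distance within which the exploration policy covers the state-action space. We show that the error is exponentially smaller. If a ball of radius $r$ is covered and $W\eta<1/4$, the error decays like $\sin(2\pi W\eta)^{r/\eta}$ on the ball and like $\tan(\pi W\eta)^{r/\eta}$ at its center. The bound applies to finite datasets of arbitrary geometry, and its constant does not depend on the dimension. A lower bound for all learners matches the gradient bound on the ball up to an absolute constant and the rounding of $r/\eta$ to an integer. Both results come from a sharp local version of Beurling's sampling theorem.

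## 1 Introduction

Actor-critic methods improve a policy by following the gradient of a learned critic with respect to the action. When the data was logged by a deterministic policy, it lies on the graph of that policy. Two critics can then fit the data equally well and still disagree about the gradient.

The paper *Critic Identifiability in Offline Reinforcement Learning with a Deterministic Exploration Policy*, cited below as [CI], studies this problem for contextual bandits. It assumes that every state-action pair is within distance $\eta$ of the graph, and that the true $Q$-function and the critic $\hat Q_N$ are $L$-Lipschitz and $W$-bandlimited. Its main result (Proposition 1 there) is

$$\lim_{N\to\infty}\|\nabla_aQ-\nabla_a\hat Q_N\|_1\le 8\pi W\eta L d_{\mathcal A},\tag{1}$$

where $d_{\mathcal A}$ is the action dimension. The value estimate behind (1) uses only the nearest point of the graph. A band-limited function, however, is constrained by all of its zeros at once. We determine how much can be gained from this.

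**Contributions** First, we replace the linear rate by an exponential one. For $L$-Lipschitz band-limited extensions and $W\eta<1/4$, on every covered ball $B$ of radius $r>\eta$, Theorem 1 gives

$$\limsup_{N\to\infty}\sup_B\|\nabla_aQ-\nabla_a\hat Q_N\|_1\le CL\sqrt{d_{\mathcal A}}\;\frac r\eta\log\Big(e+\frac r\eta\Big)\,\sin(2\pi W\eta)^{r/\eta-1},\tag{2}$$

with $C$ an absolute constant. The theorem also gives a pointwise bound for finite datasets.

Second, we prove that the rate is optimal (Theorem 2). For bounded extensions, our upper and lower bounds have the same prefactor, including a logarithm, uniformly in all parameters.

Third, we treat the whole state-action space (Corollary 1). On any convex space, the error decays exponentially in $r/\eta$ whenever $W\eta<1/4$. This threshold cannot be raised.

## 2 Background

**Contextual Bandit and Dataset** We write $x=(s,a)$ for a point of the compact space $\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^d$. The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is a closed ball. States are drawn independently, actions come from a deterministic policy $\pi_{\mathrm E}$, and the reward is $Q(s,a)$. As in [CI], the critic $\hat Q_N$ has zero training error. Thus $f_N=Q-\hat Q_N$ vanishes at the $N$ logged pairs.

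**Coverage** A set $\Lambda\subset\mathbb R^d$ is an *$\eta$-net* for a region if every point of the region is within distance $\eta$ of some point of $\Lambda$. The policy achieves *$\eta$-coverage* of a region if the data manifold $\mathcal M=\{(s,\pi_{\mathrm E}(s)):s\in\mathcal S\}$ is an $\eta$-net for it.

We assume that every neighborhood of a point of $\mathcal M$ has positive probability of being logged. This holds, for example, if $\pi_{\mathrm E}$ is continuous and the state distribution has full support.

**Band-Limited Functions** A function $f:\mathbb R^d\to\mathbb R$ is *$W$-bandlimited* if it extends to an entire function satisfying $|f(z)|\le K(1+\|z\|)^ke^{2\pi W\|\operatorname{Im}z\|}$ for some $K,k$. By the Paley–Wiener–Schwartz theorem, this means that its Fourier transform is supported in $B(0,W)$. For a spectrum in the cube $[-W,W]^d$, our upper bounds apply with $W\sqrt d$ in place of $W$. Bernstein's inequality states that $\|\nabla f\|\le2\pi W\sup_{\mathbb R^d}|f|$.

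**Notation** The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We put

$$\theta=2\pi W\eta,\qquad R=r/\sin\theta .$$

The condition $W\eta<1/4$ is the same as $\theta<\pi/2$.

## 3 Related Work

To our knowledge, no earlier work gives the sharp rate for arbitrary nets of a ball in several dimensions. The closest results come from sampling theory and convex geometry.

**Offline Learning without Overlap** Khan et al. (2024) use smoothness to partially identify policy values, and Mou et al. (2023) study kernel methods when overlap fails. The question of gradient accuracy under $\eta$-coverage, which we take up, is from [CI].

**Sampling on the Whole Space** Beurling (1966) showed that an $\eta$-net $\Lambda$ for all of $\mathbb R^d$ determines a bounded $W$-bandlimited function when $\theta<\pi/2$. Olevskii & Ulanovskii (2011) prove the estimate $\sup|f|\le\sup_\Lambda|f|/\cos\theta$. They restrict $f$ to a line through a maximum and use the cosine comparison of Duffin & Schaeffer (1938). We follow this strategy, but need a local form of the comparison because our data covers only a ball.

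**Equispaced Samples in One Dimension** Landau (1986) obtained exponential bounds for extrapolation from finitely many equispaced samples, in a range corresponding to our radius $R$. Huang & Zhang (2026) found the sharp orders for the unit ball of $L^2$: exponential with base $\tan(\theta/2)$ in the middle of the samples, and with base $\sin\theta$ at their end. These two bases are therefore known for a one-dimensional grid. We prove that they govern the worst case over all nets in all dimensions.

**Scattered Data** Madych & Nelson (1992) and Rieger & Zwicknagl (2010) give exponential error bounds in terms of the fill distance $\eta$. For sufficiently smooth functions on a cube, these reach the form $\exp(-c_d\,\eta^{-1}\log(1/\eta))$. They require $\eta$ to be small enough, and the constant in the exponent depends on the dimension and the domain. Our exponent is exact and holds throughout the range $W\eta<1/4$.

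**Polynomial Plank Theorems** Glazyrin et al. (2021, Corollary 1.7) prove that, for a nonzero polynomial of degree $n$, some point of the unit ball is at distance at least $1/n$ from its zero set. They multiply the polynomial by a radial function whose zeros continue the net outside the ball. We borrow this idea, and our function $G$ is their multiplier with a real parameter.

Applied directly to a band-limited function, their multiplier pushes the bandwidth above Beurling's threshold. Our main new step is a second multiplier, holomorphic only on a slit plane, which removes the excess.

## 4 Limits of Critic Identifiability

The statement of (1) in [CI] asks that $Q$ and $\hat Q_N$ extend to band-limited functions. The exact definition is deferred to an appendix that was not available to us, so we make our own assumption explicit. Some control of the extension is necessary.

**Proposition 1.** *Let $\mathcal X=[-1,1]^2$ and $W,L,\eta>0$. There are a continuous policy with $\eta$-coverage of $\mathcal X$ and a $W$-bandlimited Schwartz function $f$ that vanishes on $\mathcal M$, is $L$-Lipschitz on $\mathcal X$, and has $\partial_af=L/7$ at a point of $\mathcal X$.*

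The proof is in Appendix D. Thus, if the Lipschitz condition is imposed only on $\mathcal X$, no gradient bound can tend to zero with $\eta$. We use the following mild condition.

**Definition 1.** A function $f$ has *size $M$* relative to the ball $B(x_c,r)$ if

$$|f(x)|\le M\max\big(1,\|x-x_c\|/R\big)\qquad\text{for all }x\in\mathbb R^d .$$

This covers the two natural ways of controlling the extensions.

- *Bounded case.* If both extensions are bounded by $M/2$, then $f_N$ has size $M$.
- *Lipschitz case.* If both extensions are $L$-Lipschitz and the data is an $r$-net for the ball, then $|f_N(x)|\le2L\max(r,\|x-x_c\|)$. Hence $f_N$ has size $M=2Lr/\sin\theta$.

## 5 Ensuring Critic Identifiability with Band-Limited Critics

We begin with a local form of the Duffin–Schaeffer comparison. It says that a function cannot vanish close to a pronounced maximum.

**Lemma 1.** *Let $b>1$ and $M>0$. Let $h$ be holomorphic on $\mathbb C\setminus\{t\in\mathbb R:|t|\ge b\}$ and real on $(-b,b)$. Assume that, on the upper half-plane, $e^{i\pi z}h(z)$ has at most polynomial growth and extends continuously to $\mathbb R$. Assume also that $|h(t)|\le M$ for real $|t|\ge b-1$, and that $\max_{\mathbb R}|h|=h(t_0)=\lambda>4M$. Then*

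$$h(t)>\lambda\cos\pi(t-t_0)\qquad\text{for }0<|t-t_0|\le1 .$$

The error at a point depends on its distance from the center of the ball, through the following functions.

**Definition 2.** For $0<\theta<\pi/2$ and $q,\rho\ge0$, let

$$\Phi_\theta(q)=\int_\theta^{\pi/2}\sqrt{(\csc^2\beta-q^2)_+}\;d\beta,\qquad \ell(\rho)=\log\Big(e+\frac{r\cos^2\theta}{\eta+|r-\rho|}\Big).$$

The function $\Phi_\theta$ is nonincreasing, and it is positive exactly for $q<R/r$. Direct integration gives

$$e^{-\Phi_\theta(0)}=\tan(\theta/2),\qquad e^{-\Phi_\theta(1)}=\sin\theta .$$

The next lemma is the local Beurling theorem. It bounds the error in the values.

**Lemma 2.** *Let $0<\eta\le r$ and $\theta<\pi/2$. Let $f$ be $W$-bandlimited, with size $M$ relative to $B=B(x_c,r)$. If $f$ vanishes on an $\eta$-net for $B$, then for $\rho=\|x-x_c\|\le R$,*

$$|f(x)|\le CM\exp\Big(-\frac r\eta\,\Phi_\theta(\rho/r)\Big).$$

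*If instead $|f|\le\epsilon$ on an $\eta'$-net for $B$ with $\eta'<\eta$, the same bound holds with $M$ replaced by*

$$M+\frac{\epsilon\,\cot(\theta/2)^{r/\eta}}{\cos(\pi\eta'/(2\eta))}.$$

Bernstein's inequality cannot turn this into a useful gradient bound, since $f$ may be large far from the ball. We use a weighted substitute.

**Lemma 3.** *In either case of Lemma 2, with the corresponding value of $M$,*

$$\|\nabla f(x)\|\le \frac{CM}{\eta}\,\ell(\rho)\exp\Big(-\frac r\eta\,\Phi_\theta(\rho/r)\Big)\qquad\text{for }\rho\le R .$$

The three lemmas are proved in Appendix B. They yield our main result.

**Theorem 1.** *Let $0<\eta<r$, $\theta=2\pi W\eta<\pi/2$ and $B=B(x_c,r)$. Assume that the training error is zero. Assume that $Q$ and $\hat Q_N$ have $W$-bandlimited extensions whose difference $f_N$ has size $M$ relative to $B$.*

*(i) If the logged pairs form an $\eta$-net for $B$, then for $\rho=\|x-x_c\|\le R$,*

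$$|f_N(x)|+\frac{\eta}{\ell(\rho)}\|\nabla f_N(x)\|\le CM\exp\Big(-\frac r\eta\,\Phi_\theta(\rho/r)\Big).$$

*(ii) If the assumptions hold for all large $N$ and $\pi_{\mathrm E}$ achieves $\eta$-coverage of $B$, then with probability one*

$$\limsup_{N\to\infty}\sup_B\|\nabla f_N\|\le\frac{CM}{\eta}\log\Big(e+\frac r\eta\cos^2\theta\Big)(\sin\theta)^{r/\eta},\tag{3}$$

$$\limsup_{N\to\infty}\|\nabla f_N(x_c)\|\le\frac{CM}{\eta}\Big(\tan\frac\theta2\Big)^{r/\eta}.$$

*Proof.* Part (i) is Lemmas 2 and 3. For (ii), fix a small $\delta>0$ and cover $\mathcal M$ by finitely many balls of radius $\delta/2$ centered on $\mathcal M$. Almost surely each ball eventually contains a logged pair. From then on, the data is an $(\eta+\delta)$-net for $B$. Increasing $\eta$ decreases $R$, so the size condition persists. Apply (i) with $\eta+\delta$ and let $\delta\to0$ along a sequence. ∎

Taking $M=2Lr/\sin\theta$ and using $\|\nabla_af\|_1\le\sqrt{d_{\mathcal A}}\|\nabla f\|$ gives (2).

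The second case of the lemmas handles critics that fit only approximately. If $|f|\le\epsilon$ on an $\eta'$-net, then

$$|f(x_c)|+\eta\|\nabla f(x_c)\|\le CM\tan(\theta/2)^{r/\eta}+\frac{C\epsilon}{\cos(\pi\eta'/(2\eta))}.$$

Letting $r\to\infty$ and then $\eta\to1/(4W)$ recovers Beurling's inequality up to the constant $C$.

## 6 Assessing the Sharpness of the Bound

We first construct a function of one variable that attains the bound of Lemma 2.

**Lemma 4.** *Let $\theta<\pi/2$ and $r=n\eta$ with an integer $n\ge2$. There is a $W$-bandlimited $F:\mathbb R\to\mathbb R$ that vanishes at $t_j=-r+(2j-1)\eta$ for $j=1,\dots,n$ and satisfies*

$$|F(t)|\le e^{-n\Phi_\theta(|t|/r)}\qquad\text{for all }t\in\mathbb R.$$

*Moreover, $|F(t)|\ge c\,e^{-n\Phi_\theta(t/r)}$ for $t\in[r,R]$, and for $t=r-2k\eta\ge0$ with $k\in\mathbb N$.*

A deterministic policy can keep all of its data in the zero set of such a function.

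**Theorem 2.** *Let $\mathcal X$ be a box centered at the origin whose shortest side has length $2r$ and lies along the action coordinate $a_1$. Let the states be uniformly distributed. Let $0<\eta\le r$, $\theta<\pi/2$ and $n=\lfloor r/\eta\rfloor+1$. There are a piecewise constant policy with $\eta$-coverage of $\mathcal X$ and a $W$-bandlimited $Q$, with $|Q|\le M$ on $\mathbb R^d$ and $Q=0$ on $\mathcal M$, such that*

$$\sup_{B(0,r)}\|\nabla_aQ\|\ge\frac{cM}{\eta}\log\Big(e+\frac r\eta\cos^2\theta\Big)(\sin\theta)^{n}.\tag{4}$$

Both proofs are in Appendix C. The rewards $Q$ and $-Q$ generate identical data. Hence every learner, at every sample size, has expected uniform gradient error at least (4) on one of them.

Bounds (3) and (4) differ only by an absolute constant and the rounding of the exponent. In particular, they match up to an absolute constant as $r/\eta$ increases to any integer. For the Lipschitz case we take $M=L/(2\pi W)$ in Theorem 2, which leaves a further gap of order $r/\eta$.

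If $W\eta\ge1/4$, we may apply Theorem 2 with a smaller bandwidth for which $\theta$ is arbitrarily close to $\pi/2$. The error is then at least $cM/\eta$, however large $r$ is. So the threshold $1/4$ is exact.

Finally, we pass from a ball to the whole state-action space.

**Corollary 1.** *Let $\mathcal X$ be convex with $B(x_c,r)\subset\mathcal X\subset B(x_c,\kappa r)$. Let $\pi_{\mathrm E}$ achieve $\eta$-coverage of $\mathcal X$, with $\eta<r$ and $\theta<\pi/2$. Assume zero training error and $W$-bandlimited extensions in the bounded or the Lipschitz case of Section 4. Then with probability one*

$$\limsup_{N\to\infty}\sup_{\mathcal X}\|\nabla f_N\|\le\frac{CM}{\eta}\min\Big\{\ell(r)\Big(\frac{e\kappa}{2}\sin\theta\Big)^{r/\eta},\ e^{-\alpha r/\eta}\Big\},$$

*where $\alpha>0$ depends only on $\theta$ and $\kappa$.*

*If $\mathcal X$ is a fixed box with shortest side $2r$, and $W$ and $M$ (or $L$) are fixed, then as $\eta\to0$ the worst-case limiting error in $\nabla_aQ$ on $\mathcal X$ equals*

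$$\exp\Big(-\frac r\eta\log\frac1\eta+O(1/\eta)\Big).$$

The proof is in Appendix D.

## 7 Conclusion

With a band-limited critic, the gradient error under deterministic exploration is exponentially small in $r/\eta$. On a ball we have found its order, and the worst exploration pattern is essentially one-dimensional.

Three gaps remain: the rounding of $r/\eta$, the factor $r/\eta$ in the Lipschitz case, and the exact rate at the corners of a box, where we determine only the leading term of the exponent. We claim no improvement over (1) when $r/\eta$ is small.

**Broader Impact Statement**

This work is theoretical. Its guarantees rely on exact band-limitation and accurate rewards, and away from the center of the covered ball they allow fitting errors to be strongly amplified. They should not be read as a safety certificate for neural critics.

## References

[CI] *Critic Identifiability in Offline Reinforcement Learning with a Deterministic Exploration Policy.* Manuscript.

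A. Beurling. Local harmonic analysis with some applications to differential operators, 1966. Reprinted in *Collected Works*, vol. 2, Birkhäuser, 1989.

R. J. Duffin and A. C. Schaeffer. Some properties of functions of exponential type. *Bull. Amer. Math. Soc.* 44:236–240, 1938.

A. Glazyrin, R. Karasev and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382, 2021.

W. Huang and H. Zhang. Sharp rates for optimal recovery of bandlimited functions from localized oversampling. arXiv:2611.11461, 2026.

S. Khan, M. Saveski and J. Ugander. Off-policy evaluation beyond overlap: sharp partial identification under smoothness. *ICML*, 2024.

H. J. Landau. Extrapolating a band-limited function from its samples taken in a finite interval. *IEEE Trans. Inform. Theory* 32, 1986.

W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *J. Approx. Theory* 70, 1992.

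W. Mou, P. Ding, M. J. Wainwright and P. L. Bartlett. Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.

A. Olevskii and A. Ulanovskii. On Beurling's sampling theorem in $\mathbb R^n$. arXiv:1106.0576, 2011.

C. Rieger and B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.* 32:103–129, 2010.

V. Totik. *Weighted Approximation with Varying Weight.* Lecture Notes in Mathematics 1569, Springer, 1994.

## A Preliminaries

Lemmas 2–4 are invariant under translation and scaling. In this appendix and in their proofs we take $x_c=0$ and $\eta=1/2$. Then $2\pi W=2\theta$, $r/\eta=2r$ and $R>r\ge1/2$.

**Half-Plane Principle** We use the classical Phragmén–Lindelöf and Poisson inequalities in the following form. Let $g$ be holomorphic and of at most polynomial growth in the upper half-plane, continuous up to $\mathbb R$, and bounded on $\mathbb R$. Then $|g|\le\sup_{\mathbb R}|g|$, and $\log|g|$ is at most the Poisson integral of its boundary values.

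**Square Roots** Square roots are taken with nonnegative real part. From $2(\operatorname{Re}\sqrt w)^2=|w|+\operatorname{Re}w$ and $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$ we get, for $b\ge0$,

$$\max\Big\{|\operatorname{Im}z|,\sqrt{(b^2-(\operatorname{Re}z)^2)_+}\Big\}\le\operatorname{Re}\sqrt{b^2-z^2}\le|\operatorname{Im}z|+b,\qquad\big|\operatorname{Im}\sqrt{b^2+z^2}\big|\le|\operatorname{Im}z|.\tag{5}$$

**The First Multiplier** Define

$$G(z)=\frac{\pi}{\Gamma(r+\frac12+z)\,\Gamma(r+\frac12-z)},\qquad U(z)=\int_{-r}^r\log|z-t|\,dt .$$

The function $G$ is even and entire, and vanishes at $r+\frac12,\ r+\frac32,\dots$ Cauchy's beta integral

$$G(z)=\frac1{\Gamma(2r)}\int_{-\pi/2}^{\pi/2}(2\cos\xi)^{2r-1}e^{2i\xi z}\,d\xi$$

shows that $|G(z)|\le G(0)e^{\pi|\operatorname{Im}z|}$.

Let $J(y)=\Gamma(y+\frac12)(e/y)^y$. By Stirling's formula and the standard inequality $(\log\Gamma)'(y+\frac12)>\log y$, the function $J$ increases from $\sqrt\pi$ to $\sqrt{2\pi}$ on $[0,\infty)$. For $\rho\ge0$ we have $U(\rho)=(r+\rho)\log(r+\rho)+(r-\rho)\log|r-\rho|-2r$. With the reflection formula, this gives

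$$G(\rho)e^{U(\rho)}=\begin{cases}\dfrac{\pi}{J(r+\rho)J(r-\rho)},&0\le\rho\le r,\\[3mm] \dfrac{J(\rho-r)}{J(\rho+r)}\cos\pi(\rho-r),&\rho\ge r.\end{cases}\tag{6}$$

In particular, $|G|e^U\le1$ on $\mathbb R$, and $Ge^U\ge1/2$ on $[-r,r]$.

**The Second Multiplier** For $T\ge r$ and $\operatorname{Re}\zeta\ge0$, put $\zeta_t=\sqrt{T^2-t^2}$ and

$$E_T(\zeta)=\exp\int_{-r}^r\log(\zeta+\zeta_t)\,dt .$$

For $\rho\ge0$ and $\zeta=\sqrt{T^2-\rho^2}$, define

$$u_T(\rho)=2\theta\operatorname{Re}\zeta+U(\rho)-\log|E_T(\zeta)|,\qquad u=u_R.\tag{7}$$

When $\rho>T$, either imaginary root gives the same value.

**Lemma 5.** *For all $\rho\ge0$ we have $u(\rho)=-2r\Phi_\theta(\rho/r)$ and $u(\rho)\le u_{R+1}(\rho)$. For $\rho\le R$ we also have $u_{R+1}(\rho)\le u(\rho)+\pi$.*

*Proof.* By symmetry, $U(\rho)=\frac12\int_{-r}^r\log|\rho^2-t^2|\,dt$. If $\rho\ge T$, then $|\zeta+\zeta_t|^2=\rho^2-t^2$, so $u_T(\rho)=0$.

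Next let $T=r>\rho$. Substitute $\zeta=r\sin\omega$ and $t=r\cos\beta$ to get

$$\log E_r(\zeta)-U(\rho)=r\int_0^{\pi/2}\log\Big|\frac{\sin\omega+\sin\beta}{\sin\omega-\sin\beta}\Big|\sin\beta\,d\beta=\pi\zeta .$$

The last step uses the Fourier series $4\sum_{k\text{ odd}}k^{-1}\sin k\omega\sin k\beta$ of the logarithm. Hence $u_r(\rho)=(2\theta-\pi)\zeta$.

Now let $T>\max(r,\rho)$ and put $\theta_T=\arcsin(r/T)$. Since $\partial_T\log(\zeta+\zeta_t)=T/(\zeta\zeta_t)$ and $\int_{-r}^rdt/\zeta_t=2\theta_T$,

$$\partial_Tu_T(\rho)=2(\theta-\theta_T)\,T/\zeta.\tag{8}$$

The function $2(\theta-\theta_T)\zeta-2r\Phi_{\theta_T}(\rho/r)$ has the same derivative in $T$. By the two cases above, it also has the same value at $T=\max(r,\rho)$. It therefore equals $u_T(\rho)$. Setting $T=R$ proves the formula for $\rho<R$. For $\rho\ge R$ both sides vanish.

For $T\ge R$ the derivative (8) is nonnegative, so $u\le u_{R+1}$. Moreover,

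$$\theta-\theta_T=\int_{R/T}^1\frac{\sin\theta\,dy}{\sqrt{1-y^2\sin^2\theta}}\le\arccos\frac RT\le\frac{\pi}{2}\,\frac{\sqrt{T^2-R^2}}{T}.$$

For $\rho\le R$ this bounds (8) by $\pi$, which proves the last claim. ∎

We also need the derivative of $u$. Put $q=t/r$. Differentiating $\Phi_\theta$ and substituting $w=\cos\beta$ gives

$$u'(t)=2\int\frac{dw}{\sqrt{w^2+q^{-2}-1}},$$

where the integral runs over those $w\in[0,\cos\theta]$ for which the radicand is positive. Hence, for $t\ne r$,

$$0\le u'(t)\le2\operatorname{arsinh}\frac{\cos\theta}{\sqrt{|q^{-2}-1|}},\tag{9}$$

with equality on the right when $t<r$.

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Note that $|t_0|<b-1$. From a point $z$ of the upper half-plane with $|z|\ge b-1$, the interval $[-(b-1),b-1]$ subtends an angle of at most $\pi/2$. Its harmonic measure is thus at most $1/2$. The half-plane principle and the symmetry $h(\bar z)=\overline{h(z)}$ give

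$$|h(z)|\le\sqrt{\lambda M}\,e^{\pi|\operatorname{Im}z|}\qquad\text{for }|z|\ge b-1 .$$

By assumption, $\sqrt{\lambda M}<\lambda/2$.

Choose $t_+\in[b-1,b)$ and $t_-\in(-b,-b+1]$ in $t_0+\mathbb Z$. Consider the rectangle $t_-\le\operatorname{Re}z\le t_+$, $|\operatorname{Im}z|\le Y$. On its vertical sides $|\cos\pi(z-t_0)|=\cosh(\pi\operatorname{Im}z)$. On its horizontal sides $|\cos\pi(z-t_0)|\ge\sinh\pi Y$. For large $Y$, Rouché's theorem shows that

$$g(z)=\lambda\cos\pi(z-t_0)-h(z)$$

has exactly $t_+-t_-$ zeros in the rectangle, counted with multiplicity.

At each node $t_0+k\in[t_-,t_+]$ we have $(-1)^kg(t_0+k)\ge0$, strictly at $t_\pm$. If $g$ vanishes at a node, then $|h|$ is maximal there, so the zero is at least double. In particular, this happens at $t_0$.

Assign one zero to each of the $t_+-t_-$ intervals between consecutive nodes, as follows.

- The two intervals next to $t_0$ each receive one unit of the double zero at $t_0$.
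- Any other interval with a vanishing endpoint receives one unit of the zero there.
- Each remaining interval has a sign change and receives an interior zero.

This uses up all the zeros of $g$. A zero with $0<|t-t_0|<1$ would be unassigned, and a zero at $t_0\pm1$ would have an unassigned unit. So there are no such zeros. Since $g(t_0\pm1)\le0$, we conclude that $g<0$ for $0<|t-t_0|\le1$. ∎

### B.2 Proof of Lemma 2

We may assume $M>0$.

*Step 1: the weighted function.* Let $T=R+1$. With $\zeta=\sqrt{T^2-\|x\|^2}$, define

$$h(x)=f(x)\,G(\|x\|)\,e^{-2\theta\zeta}E_T(\zeta)\,\frac{R}{T+\zeta}.$$

This function is real and continuous on $B(0,T)$. For every $x$, with $\rho=\|x\|$, definition (7) gives

$$|h(x)|=|f(x)|\cdot|G(\rho)|e^{U(\rho)}\cdot e^{-u_T(\rho)}\cdot\frac{R}{|T+\zeta|}.\tag{10}$$

We have $|T+\zeta|\ge\max(T,\rho)$. For $\rho\ge R$ we also have $u_T(\rho)\ge u(\rho)=0$. By (6) and the size condition,

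$$|h(x)|\le M\qquad\text{for }\|x\|\ge R.\tag{11}$$

*Step 2: its maximum.* Let $\lambda$ be the maximum of $|h|$ on $B(0,T)$, attained at $x^*$. Changing the sign of $f$ if necessary, we take $h(x^*)=\lambda$. Suppose that $\lambda>4M$. Then $\|x^*\|<R$.

Write any line through $x^*$ as $p+tv$ with $\|v\|=1$ and $p\perp v$. Put $b=\sqrt{T^2-\|p\|^2}>1$. On this line $h$ is the restriction of

$$f(p+zv)\,G\big(\sqrt{\|p\|^2+z^2}\big)\,e^{-2\theta\zeta}E_T(\zeta)\frac R{T+\zeta},\qquad\zeta=\sqrt{b^2-z^2}.$$

Since $G$ is even, this function is holomorphic on the slit plane of Lemma 1. It is continuous up to the slits from above.

We check its growth using (5). The factor $e^{-2\theta\zeta}$ cancels the exponential growth of $f$. The factor $G$ is at most $G(0)e^{\pi|\operatorname{Im}z|}$. The remaining factors grow at most polynomially. Finally, $|t|\ge b-1$ implies $\|p+tv\|\ge T-1=R$, so (11) applies to these points.

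Thus Lemma 1 applies on every line through $x^*$, and

$$h(y)>\lambda\cos(\pi\|y-x^*\|)\qquad\text{for }0<\|y-x^*\|\le\tfrac12.\tag{12}$$

In particular, $h$ has no zero in $B(x^*,\frac12)$. But $h$ vanishes on the spheres of radii $r+\frac12,\ r+\frac32,\dots$, so $\|x^*\|\le r$.

In the first case of the lemma, $f$ has a zero in $B(x^*,\frac12)$, which is a contradiction. Therefore $\lambda\le4M$.

In the second case, there is a point $y$ within distance $\eta'$ of $x^*$ with $|f(y)|\le\epsilon$. By (10), (12) and $u_T\ge u\ge u(0)$,

$$\lambda\cos(\pi\eta')\le h(y)\le\epsilon e^{-u(0)}=\epsilon\cot(\theta/2)^{2r}.$$

So $\lambda\le4M$ again holds once $M$ is enlarged as in the statement.

For $\rho\le r$ we have $Ge^U\ge\frac12$, $u_T\le u+\pi$ and $(T+\zeta)/R\le6$. Hence (10) yields $|f(x)|\le48e^\pi Me^{u(\rho)}$.

*Step 3: the range $r<\rho\le R$.* Fix a unit vector $v$, and now put $\zeta=\sqrt{R^2-z^2}$. The function

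$$\log\Big|\frac{R\,f(zv)}{R+\zeta}\Big|-2\theta\operatorname{Re}\zeta-U(z)+\log|E_R(\zeta)|$$

is subharmonic on $\mathbb C\setminus\big([-r,r]\cup\{t\in\mathbb R:|t|\ge R\}\big)$.

It is also bounded above. Indeed, the half-plane principle applied to $f(zv)e^{2i\theta z}/(R-iz)$ gives $|f(zv)|\le M(1+|z|/R)e^{2\theta|\operatorname{Im}z|}$. Moreover, as $z\to\infty$ we have $|R+\zeta|\sim|z|$ and $\log|E_R(\zeta)|-U(z)\to0$.

Its boundary values are at most $\log(48e^\pi M)$. On $[-r,r]$ this follows from Step 2, and on the two rays from the size condition. The maximum principle for subharmonic functions bounded above extends the bound to the whole domain. At $z=\rho$ we have $R+\zeta\le2R$, so $|f(\rho v)|\le96e^\pi Me^{u(\rho)}$. Lemma 5 completes the proof. ∎

### B.3 Proof of Lemma 3

Lemma 2 and the size condition give

$$|f(y)|\le CMe^{u(\|y\|)}\max(1,\|y\|/R)\qquad\text{on }\mathbb R^d.$$

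Fix a unit vector $v$ and write $x=p+t_0v$ with $p\perp v$. Then $\|p\|\le R$ and $|t_0|\le R$. On the upper half-plane define

$$Z(z)=2\int_\theta^{\pi/2}\sqrt{(r^2\csc^2\beta-\|p\|^2)_+-z^2}\;d\beta .$$

For real $t$, Lemma 5 gives $\operatorname{Re}Z(t)=-u(\|p+tv\|)$. By (5),

$$\operatorname{Re}Z(\operatorname{Re}z)\le\operatorname{Re}Z(z)\le(\pi-2\theta)(\operatorname{Im}z+R).$$

Hence $f(p+zv)e^{i\pi z+Z(z)}/(1-iz/R)$ has at most polynomial growth and is bounded by $CM$ on $\mathbb R$. The half-plane principle and conjugate symmetry give, for all $z$,

$$|f(p+zv)|\le CM(1+|z|/R)\exp\big(\pi|\operatorname{Im}z|+u(\|p+(\operatorname{Re}z)v\|)\big).$$

Let $\delta=1/(2\ell(\rho))\le\frac12$. Since $u$ is nondecreasing, Cauchy's estimate on the circle $|z-t_0|=\delta$ yields

$$|\partial_vf(x)|\le CM\,\ell(\rho)\,e^{u(\rho+\delta)}.$$

It remains to show that $u(\rho+\delta)\le u(\rho)+C$. Since $|q^{-2}-1|\ge\frac34\min(1,|q-1|)$, inequality (9) gives

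$$u'(t)\le C+\log\Big(1+\frac{r\cos^2\theta}{|t-r|}\Big).$$

For $t\in[\rho,\rho+\delta]$ we have $\frac12+|r-\rho|\le1+|t-r|$. Therefore

$$u'(t)\le C+\ell(\rho)+\log(1+1/|t-r|).$$

The integral of the right side over an interval of length $\delta$ is at most $C$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 4

Here $n=2r$ and $\zeta_t=\sqrt{R^2-t^2}$. We approximate $e^{2\theta\zeta}/E_R(\zeta)$ by an entire function of $\zeta^2$. Its zeros are placed at the centers of mass of cells of unit mass, a standard device in weighted approximation (Totik, 1994).

*Step 1: a continuous distribution of zeros.* Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and

$$\varphi'(y)=2\theta-\int_{-r}^r\frac{\zeta_t\,dt}{y^2+\zeta_t^2}=\int_{-r}^r\frac{y^2\,dt}{\zeta_t(y^2+\zeta_t^2)}.$$

The two expressions agree because $\int_{-r}^rdt/\zeta_t=2\theta$. The function $\varphi'$ increases and $\varphi'(y)/y^2$ decreases, so $\varphi\le y\varphi'\le3\varphi$.

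Put $\tau(m)=\big(\varphi^{-1}(\pi m)\big)^2$. Then $\tau(m)\ge(\pi m/(2\theta))^2$, and

$$(m'/m)^{2/3}\le\tau(m')/\tau(m)\le(m'/m)^2\qquad\text{for }m'\ge m>0.\tag{13}$$

For $\operatorname{Re}\zeta\ge0$ and $b>0$ we have the classical integrals

$$\frac1\pi\int_0^\infty\log\Big|1+\frac{\zeta^2}{y^2}\Big|\,dy=\operatorname{Re}\zeta,\qquad\frac1\pi\int_0^\infty\log\Big|1+\frac{\zeta^2}{y^2}\Big|\frac{b\,dy}{y^2+b^2}=\log\Big|1+\frac\zeta b\Big|.$$

They give

$$\int_0^\infty\log\Big|1+\frac{\zeta^2}{\tau(m)}\Big|\,dm=2\theta\operatorname{Re}\zeta-\log\frac{|E_R(\zeta)|}{E_R(0)}.\tag{14}$$

*Step 2: discretization.* For $k\ge1$ and $w\in\mathbb C$ put

$$\tau_k=\int_{k-1}^k\tau(m)\,dm,\qquad e_k(w)=\log|\tau_k-w|-\int_{k-1}^k\log|\tau(m)-w|\,dm .$$

We claim that

$$e_k(w)\ge0\ \text{ for real }w\le0,\qquad\sum_ke_k(w)\le C\ \text{ for all }w\in\mathbb C.\tag{15}$$

The first claim is Jensen's inequality. For the second, define $m_0\ge0$ by $\tau(m_0)=(\operatorname{Re}w)_+$, and let $\Delta_k=\tau(k)-\tau(k-1)$. By (13), $\Delta_k\le2\tau(k)/k$. For $m\in(k-1,k]$, (13) also gives

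$$|\tau(m)-w|\ge\tau(m)\Big|1-\Big(\frac{m_0}m\Big)^{2/3}\Big|\ge\frac{\tau(m)}2\min\Big(1,\frac{|m-m_0|}m\Big)\ge\frac{m^2}{k^2}\,\frac{\Delta_k}4\min(k,|m-m_0|).\tag{16}$$

Consequently, for every $k$,

$$e_k(w)\le\int_{k-1}^k\log\Big(1+\frac{\Delta_k}{|\tau(m)-w|}\Big)dm\le C.$$

Let $d_k$ be the distance from $m_0$ to $[k-1,k]$. All but at most four indices satisfy $k\ge2$ and $d_k\ge1$. For these, expand $\tau\mapsto\log|\tau-w|$ around $\tau_k$. The linear term integrates to zero, and the second derivative has modulus at most $|\tau-w|^{-2}$. By (16),

$$|e_k(w)|\le128/\min(k,d_k)^2.$$

The sum of these terms is bounded by an absolute constant, which proves (15).

*Step 3: the function.* Define

$$H(w)=\prod_{k\ge1}e^{e_k(0)}\Big(1-\frac w{\tau_k}\Big),\qquad P(z)=\prod_{j=1}^n(z-t_j),\qquad F_0(z)=\frac{P(z)\,H(z^2-R^2)}{E_R(0)}.$$

The product converges by (15) and the quadratic growth of $\tau$. With $\zeta=\sqrt{R^2-z^2}$, identity (14) gives

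$$\log|F_0(z)|=\log|P(z)|+2\theta\operatorname{Re}\zeta-\log|E_R(\zeta)|+\sum_ke_k(z^2-R^2).$$

We have $|E_R(\zeta)|\ge E_R(0)$ and $\operatorname{Re}\zeta\le|\operatorname{Im}z|+R$. So $F_0$ is $W$-bandlimited. For real $t$, (7) and (15) give

$$|F_0(t)|\le C|P(t)|e^{-U(t)}e^{u(|t|)},$$

and, when $|t|\le R$,

$$|F_0(t)|\ge|P(t)|e^{-U(t)}e^{u(|t|)}.$$

Finally, $P(t)=\Gamma(t+r+\frac12)/\Gamma(t-r+\frac12)$, and $|P|$ is even. As in (6),

$$P(t)e^{-U(t)}=\begin{cases}\pi^{-1}J(r+t)J(r-t)\cos\pi(r-t),&0\le t\le r,\\ J(t+r)/J(t-r),&t\ge r.\end{cases}$$

Its modulus is at most $2$ everywhere. It is at least $1$ when $t\ge r$ or when $r-t$ is an integer. Dividing $F_0$ by an absolute constant gives $F$. ∎

### C.2 Proof of Theorem 2

Put $\eta_0=r/n<\eta$ and $\theta_0=2\pi W\eta_0$. Take $F$ from Lemma 4 with $\eta_0$ in place of $\eta$, and set $Q(s,a)=MF(a_1)$.

*The policy.* The actions with $a_1\in\{t_1,\dots,t_n\}$ form an $\eta_0$-net for $\mathcal A$. Choose among them a finite $\frac12(\eta+\eta_0)$-net $\mathcal A_0$. Partition $\mathcal S$ into boxes of diameter at most $\frac12(\eta-\eta_0)$. Split each box into $|\mathcal A_0|$ boxes of positive volume, and play a different action of $\mathcal A_0$ on each. This policy achieves $\eta$-coverage, satisfies the support assumption, and has $Q=0$ on $\mathcal M$.

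*The value at $r$.* Since $\theta/\theta_0\le n/(n-1)$ and $\csc\beta\le\pi/(2\beta)$,

$$n\big(\Phi_{\theta_0}(1)-\Phi_\theta(1)\big)\le\frac{\pi n}2\log\frac n{n-1}\le\pi\log2 .$$

Hence $|F(r)|\ge c(\sin\theta)^n$.

*The gradient.* Use units in which $\eta_0=\frac12$, and let $u$ refer to $\theta_0$. Put $\ell_0=\log(e+n\cos^2\theta_0)$, which is at least the logarithm in (4). It suffices to prove that

$$\sup_{[0,r]}|F'|\ge c\,\ell_0|F(r)|.$$

Since $F(r-\frac12)=0$, the mean value theorem gives $\sup_{[0,r]}|F'|\ge2|F(r)|$. We may therefore assume that $\ell_0$ exceeds any fixed absolute constant.

For $t\in[r-\frac12,r)$ and $q=t/r$ we have $q^{-2}-1\le8/n$. The equality case of (9) gives

$$u'(t)\ge\log\big(\tfrac12n\cos^2\theta_0\big)\ge\ell_0/2.$$

Let $\delta=K/\ell_0\le\frac12$, where $K$ is a large absolute constant. The two bounds of Lemma 4 give

$$|F(r-\delta)|\le e^{u(r)-K/2}\le\tfrac12|F(r)|.$$

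The mean value theorem now gives $\sup_{[0,r]}|F'|\ge\ell_0|F(r)|/(2K)$. ∎

## D Remaining Proofs

### D.1 Proof of Corollary 1

As in the proof of Theorem 1, it suffices to treat a function $f$ that vanishes on an $\eta$-net for $\mathcal X$, because the bounds below are continuous in $\eta$. In both the bounded and the Lipschitz case,

$$\eta\|\nabla f\|\le\theta M\le2M\tan(\theta/2)\qquad\text{on }\mathbb R^d.\tag{17}$$

*First bound.* Put $w_0=\kappa\sin\theta$. If $w_0\ge1$, then (17) suffices. Otherwise $\kappa r<R$, and substituting $w=\kappa\sin\beta$ gives

$$\Phi_\theta(\kappa)\ge\int_{w_0}^1\frac{\sqrt{1-w^2}}w\,dw=\log\frac{1+\sqrt{1-w_0^2}}{w_0}-\sqrt{1-w_0^2}\ge\log\frac2{ew_0}.$$

Now apply Lemma 3, using that $\Phi_\theta$ is nonincreasing and that $\ell(\rho)\le\ell(r)$.

*Second bound.* Fix $x\in\mathcal X$. Let $v$ be the unit vector from $x$ towards $x_c$, or any unit vector if $x=x_c$. By convexity, $B(x+tv,t/\kappa)\subset\mathcal X$ for $0\le t\le r/2$.

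For a unit vector $v'$, put $g(z)=\eta\,\partial_{v'}f(x+zv)$, and let $\mu=\kappa^{-1}\log\cot(\theta/2)$. Apply Lemma 3 at the centers of these balls when $t/\kappa\ge\eta$, and apply (17) otherwise. For an absolute constant $C_1$, we get $|g|\le C_1M$ on $\mathbb R$ and $|g(t)|\le C_1Me^{-\mu t/\eta}$ on $[0,r/2]$. By the half-plane principle, for nonreal $z$,

$$\log\frac{|g(z)|}{C_1M}\le\frac{|\operatorname{Im}z|}\eta\Big(\theta-\frac\mu\pi\int_0^{r/2}\frac{t\,dt}{|t-z|^2}\Big).$$

Let $\delta=\frac r2e^{-8\pi\theta/\mu}$. On the circle $|z|=\delta$, the integral is at least $\frac14\log\frac r{2\delta}$. The right side is then at most $-\theta|\operatorname{Im}z|/\eta$. Averaging the subharmonic function $\log|g|$ over this circle gives

$$|g(0)|\le C_1Me^{-\alpha r/\eta},\qquad\alpha=\frac\theta\pi e^{-8\pi\theta/\mu}.$$

*Boxes.* The first bound gives the upper estimate. For the lower estimate, center the box at the origin and take uniformly distributed states. It suffices to construct a bounded $Q$ that vanishes on $\mathcal M$. The zero critic then fits the data, and a fixed multiple of $Q$ lies in the required class by Bernstein's inequality. If a shortest side is an action coordinate, Theorem 2 provides such a $Q$.

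Otherwise, let a shortest side lie along $s_1$. Take $F$, $\eta_0$ and $t_j$ from Appendix C.2 with $W/3$ in place of $W$. For $0<\nu\le1$, the function

$$Q(s,a)=MF(s_1+\nu a_1)\sin(2\pi Wa_1/3)$$

is $W$-bandlimited and bounded by $M$.

Choose a finite $\frac12(\eta+\eta_0)$-net for $\mathcal X$ made of interior points on the hyperplanes $s_1=t_j$, with distinct values of $a_1$. Shift the coordinate $s_1$ of each point by $-\nu a_1$. For small $\nu$, the shifted points are interior, have distinct states, and form an $\eta$-net.

On small disjoint neighborhoods of these states, let the policy play $a_1=(t_j-s_1)/\nu$ and keep the other action coordinates of the chosen point. Elsewhere let it play $a=0$. This policy achieves $\eta$-coverage, satisfies the support assumption, and has $Q=0$ on $\mathcal M$. At $s_1=r$ and $a=0$,

$$|\partial_{a_1}Q|=\tfrac23\pi WM|F(r)|\ge cWM\sin(\theta/3)^{\lfloor r/\eta\rfloor+1}.$$

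This is the required lower estimate. ∎

### D.2 Proof of Proposition 1

Let $\pi_{\mathrm E}$ be the Chebyshev polynomial of an even degree $k\ge\pi/\eta$. Each of its monotone branches has width at most $\pi/k$ and range $[-1,1]$, so it achieves $\eta$-coverage.

The polynomial $p(s,a)=a-\pi_{\mathrm E}(s)$ vanishes at $x_0=(0,\pi_{\mathrm E}(0))$ and has gradient $(0,1)$ there. Choose $\delta$ such that $\|\nabla p\|\le2$ on $B(x_0,\delta)$. Choose a smooth $\psi$ supported in this ball with $0\le\psi\le1$, $\psi(x_0)=1$ and $\|\nabla\psi\|\le2/\delta$. Then $\|\nabla(p\psi)\|\le6$.

Let $\chi$ be a $W$-bandlimited Schwartz function that is positive on $\mathcal X$. Polynomials are dense in $C^1(\mathcal X)$. Approximating $\psi/\chi$, we find a polynomial $q$ with $(q\chi)(x_0)=1$ and $\|\nabla(pq\chi)\|\le7$ on $\mathcal X$. Multiplication by a polynomial does not enlarge the spectrum, so $f=Lpq\chi/7$ has all the stated properties. ∎
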